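# Deciding Equivalence of Directed Cyclic Graphs under the Local Markov Condition in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Local Directed Markov Condition says that each variable is independent of its non-descendants given its parents. For acyclic graphs it is interchangeable with the Global Condition, which is based on d-separation. For cyclic graphs it is not, and the known tests for Markov equivalence do not apply to it. We ask when two directed graphs, cyclic or acyclic, are equivalent under the Local Condition. We give a graphical criterion, ℓ-separation, that identifies exactly the conditional independencies entailed by this condition when the state spaces are not fixed in advance. It has three versions: for arbitrary distributions, for strictly positive distributions, and for regular Gaussian distributions with vector-valued variables. Equivalence of graphs on $n$ vertices can then be decided in time $O(n^3)$ in the first case and $O(n^4)$ in the other two. Unlike the Global Condition, the Local Condition can orient cycles, and it divides the graphs on $n$ vertices into $2^{n^2-O(n)}$ classes.

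## 1. INTRODUCTION

For a directed acyclic graph (DAG), the independencies entailed by the Local Directed Markov Condition are exactly the d-separations (Geiger, Verma & Pearl 1990; Lauritzen *et al.* 1990). A single theorem therefore describes equivalence under both the Local and the Global Condition (Verma & Pearl 1990; Frydenberg 1990).

Both conditions make sense for cyclic graphs, but there they differ (Spirtes 1995). Richardson (1996) records this difference and gives a polynomial-time test for equivalence under the Global Condition. Claassen & Mooij (2023) give a faster one. Modified local conditions have been studied by Forré & Mooij (2017) and Cozman (2023). As far as we know, nobody has asked what the original Local Condition entails in a cyclic graph, or when two graphs are equivalent under it.

It is not evident that these questions are decidable. Implication among independence statements is undecidable (Li 2023; Kühne & Yashfe 2022), even when the premises are the Local Conditions of just two DAGs (Li 2024). We show that for a single directed graph, whatever its cycles, both questions can be answered in polynomial time.

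The closest earlier results concern a family of statements that all have one side in common. Sagiv & Walecka (1982) solved the implication problem for such families of database dependencies by a reachability test; see Wong, Butz & Wu (2000) for the probabilistic analogue. Rules (O1) and (O2) below are their test. Studený (1992) used a cyclic family of this kind to prove that conditional independence has no finite axiomatization. We add the rules needed for positive and Gaussian distributions, and determine how the statements from different parts of a graph interact. Our counterexamples build on the secret sharing construction of Ito, Saito & Nishizeki (1987) and the product construction of Geiger & Pearl (1993).

## 2. DIRECTED GRAPHICAL MODELS

Graphs are finite and directed, with no edge from a vertex to itself. Both $u\to v$ and $v\to u$ may be present. Each vertex $v$ carries a random variable $X_v$. For disjoint sets of vertices, $A\perp B\mid C$ means that $X_A$ and $X_B$ are independent given $X_C$.

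**Definition:** Components

A *component* is a maximal set $S$ of vertices that are all ancestors of one another; it may be a single vertex. We write $Pa(S)$ and $An(S)$ for the parents and the ancestors of $S$ that lie *outside* $S$, and $N(S)$ for its non-descendants. Thus $Pa(S)\subseteq An(S)\subseteq N(S)$. For $v\in S$, with parents $pa(v)$, put
$$N(v)=N(S),\qquad I_v=pa(v)\cap S,\qquad F_v=I_v\cup\{v\}.$$
Note that $I_v$ is empty only if $S=\{v\}$.

### 2.1 THE LOCAL DIRECTED MARKOV CONDITION

A distribution is *locally Markov* for $G$ if each vertex $v$ satisfies its *local statement*
$$v\perp N(v)\setminus pa(v)\mid pa(v).$$
Throughout, $\mathcal K$ is one of three classes:

- $\mathcal U$: all distributions on standard Borel state spaces;
- $\mathcal P$: those with a strictly positive density with respect to a product measure;
- $\mathcal N$: the regular (non-singular) Gaussian distributions in which each $X_v$ is a finite-dimensional vector.

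State spaces and dimensions are not fixed in advance.

**Definition:** Entailment, Local Markov Equivalence

$G$ *entails* a statement in $\mathcal K$ if the statement holds in every member of $\mathcal K$ that is locally Markov for $G$. Two graphs on the same vertices are *locally equivalent* in $\mathcal K$ if the same members of $\mathcal K$ are locally Markov for both.

### 2.2 COMPARISON WITH THE GLOBAL CONDITION

The Global Condition requires an independence for each d-separation. Neither kind of equivalence implies the other.

The directed 4-cycle has d-separations, but its local statements are empty, so it is locally equivalent to a complete DAG. On the other hand,
$$x\to a\rightleftarrows b\leftarrow y\qquad\text{and}\qquad x\to b\rightleftarrows a\leftarrow y$$
have the same d-separations. Yet a distribution whose only dependence is between $x$ and $a$ is locally Markov for the first graph and not for the second.

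## 3. LOCAL MARKOV EQUIVALENCE FOR DIRECTED GRAPHS

### 3.1 INFORMATION AROUND A CYCLE

Given a graph $H$, form $H^\circ$ by adding new vertices $z\to y$ and an edge from $y$ to every vertex of $H$. If $H$ is the cycle $v_1\to\dots\to v_k\to v_1$, the Local Condition for $H^\circ$ reads
$$v_i\perp z\mid\{v_{i-1},y\}\qquad(i\bmod k).$$
Given $y$, each $v_i$ carries no more information about $z$ than its predecessor. Going around the cycle, they all carry the same information, and the local statements of the reversed cycle follow. This is Studený's implication.

What else follows depends on the class. For $k=2$, the whole cycle is independent of $z$ given $y$ in $\mathcal P$. This fails in $\mathcal U$, where both vertices may be copies of $z$. For $k=3$ the independence holds in $\mathcal N$. It fails in $\mathcal P$, where $z$ may be a noisy product of three independent signs. These examples suggest the following definition.

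**Definition:** Information Order

Let $S$ be a component and $D\subseteq N(S)$. Then $\preceq_D$ is the smallest transitive relation on the subsets of $S$ that obeys the rules below, where $J\sim_D L$ means $J\preceq_D L\preceq_D J$.

**(O1)** If $J\subseteq L$, then $J\preceq_D L$.

**(O2)** If $v\in S$ has no parent in $D$, then $F_v\preceq_D I_v$.

**(O3)** (For $\mathcal P$ and $\mathcal N$.) If $J\sim_D L$, then $J\preceq_D J\cap L$.

**(O4)** (For $\mathcal N$.) If $J\sim_D L$, then $J\cup L\preceq_D J$.

We write $\preceq$ for $\preceq_\varnothing$.

### 3.2 LEAKS AND HULLS

The parents of a component need not screen it off from its non-descendants. Consider the disconnected graph
$$x\to a\rightleftarrows b\qquad\qquad x'\to a'\rightleftarrows b'.$$
Take independent uniform signs $X_x,X_{x'},h$, and put $X_a=X_b=X_xh$ and $X_{a'}=X_{b'}=X_{x'}h$. This distribution is locally Markov, but $x$ and $x'$ are dependent given $\{a,a'\}$. A complete criterion must therefore connect some vertices that no path of the graph connects.

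**Definition:** Leaky Set, Closed Set, Hull

A subset $J$ of a component is *leaky* if $J\not\preceq\varnothing$. For any set of vertices $W$, write $W_S=W\cap S$. We call $W$ *closed* if, for each component $S$ that meets $W$,

(i) $Pa(S)\subseteq W$, and

(ii) if $W_S$ is leaky, then $An(S)\subseteq W$.

Supersets of leaky sets are leaky, so intersections of closed sets are closed. The *hull* of a set is its smallest closed superset.

### 3.3 ℓ-SEPARATION

**Definition:** Screened Component, Exposed Set

Let $W$ be closed and $C\subseteq W$. A component $S$ that meets $W$ is *screened* if

- for $\mathcal U$: $W_S\preceq_D C_S$, where $D=Pa(S)\setminus C$;
- for $\mathcal P$ and $\mathcal N$: $W_S\preceq_{\{b\}}C_S$ for every $b\in Pa(S)\setminus C$.

The *exposed set* is the union of all $An(S)$ for which $W_S$ is leaky and all $W_S$ for which $W_S\not\preceq C_S$.

**Definition:** Blocks, ℓ-separation

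The *blocks* of $(W,C)$ are the following sets, where $S$ ranges over the components that meet $W$:

**(1)** $W_S$;

**(2)** $Pa(S)$;

**(3)** $W_S\cup Pa(S)$, if $S$ is not screened;

**(4)** the exposed set.

Let $A,B,C$ be disjoint and let $W$ be the hull of their union. Form an undirected graph on $W$ by joining any two vertices that share a block of $(W,C)$. Then $A$ and $B$ are *ℓ-separated* given $C$ if every path from $A$ to $B$ in this graph meets $C$.

In a DAG no set is leaky, the hull is the set of ancestors, and ℓ-separation reduces to the moral graph form of d-separation.

**Local Separation Theorem**

Let $G$ be any directed graph, let $\mathcal K$ be $\mathcal U$, $\mathcal P$ or $\mathcal N$, and let $A,B,C$ be disjoint. Then $G$ entails $A\perp B\mid C$ in $\mathcal K$ if and only if $A$ and $B$ are ℓ-separated given $C$, in the version for $\mathcal K$. For $\mathcal U$ and $\mathcal P$, every statement that is not entailed has a counterexample with finite state spaces.

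**Local Equivalence Theorem**

Two directed graphs on the same $n$ vertices are locally equivalent in $\mathcal K$ if and only if every local statement of each is an ℓ-separation in the other. This can be decided in time $O(n^3)$ for $\mathcal U$, and $O(n^4)$ for $\mathcal P$ and $\mathcal N$.

The first theorem is proved in the Appendix. The second follows from it and §4. If the state spaces are prescribed, for instance binary or scalar Gaussian, ℓ-separation remains sufficient for entailment. We do not claim that it is then necessary.

### 3.4 THE ORIENTATION OF CYCLES

Under the Global Condition, any cycle can be reversed within its equivalence class (Richardson 1996). Under the Local Condition, reversals such as the one in §3.1 can fail completely.

**Proposition 1**

Let $H$ be strongly connected, with at least two vertices, and suppose that $I_v\not\subseteq F_w$ for all distinct $v,w$ in $H$. In each of the three classes, every graph locally equivalent to $H^\circ$ gives each vertex of $H$ the same parents as $H^\circ$ does.

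In a uniformly random directed graph on $k$ vertices, $I_v\subseteq F_w$ requires that every parent of $v$ in its component lie in $F_w$. Almost all such graphs are strongly connected, and $pa(v)\subseteq pa(w)\cup\{w\}$ has probability at most $(3/4)^{k-2}$. So almost every $H$ satisfies the hypothesis. There are therefore at least $(1-o(1))\,2^{(n-2)(n-3)}$ local equivalence classes among the $2^{n(n-1)}$ graphs on $n$ vertices.

Moreover, the two conditions disagree on *every* graph whose cycles can be detected by d-separation.

**Proposition 2**

If the Local and Global Conditions for $G$ are satisfied by the same members of $\mathcal K$, then $G$ has the same d-separations as some DAG.

## 4. THE EQUIVALENCE ALGORITHM

The information order relates exponentially many sets, but it has a small description.

**Input:** A component $S$, a set $D\subseteq N(S)$, and sets $J,L\subseteq S$.

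**Output:** Whether $J\preceq_D L$.

**A)** For each $v\in S$ with no parent in $D$, form a *group* with *lower set* $I_v$ and one *upper set* $F_v$.

**B)** Draw an arrow from one group to another whenever the lower set of the first lies in an upper set of the second.

**C)** (For $\mathcal P$ and $\mathcal N$.) While there is a directed cycle of two or more groups, merge its groups and redraw the arrows. The new lower set is the intersection of their lower sets. For $\mathcal P$, keep all their upper sets. For $\mathcal N$, replace these by their union.

**D)** Answer yes if $J\subseteq L$, or if a directed path leads from a group with an upper set containing $J$ to a group whose lower set lies in $L$. The path may consist of a single group.

Correctness is proved in §5.5. To test an ℓ-separation, compute the hull by visiting the components once each, descendants first. Then list the $O(n)$ blocks and search the incidence graph of vertices and blocks. Apart from comparisons in the information order, this takes time $O(n^2)$. Equivalence requires $2n$ such tests.

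For $\mathcal U$, compute all inclusions $I_v\subseteq F_w$ once, in time $O(n^3)$. A test makes three comparisons per component, each costing $O(n|S|)$. The total is $O(n^3)$.

For $\mathcal P$ and $\mathcal N$, only empty and one-element sets $D$ occur. For each, steps A–C are run once, in time $O(|S|^3)$: there are fewer than $|S|$ merges, and finding a cycle and updating the arrows at the merged group costs $O(|S|^2)$. A test then makes $O(n)$ comparisons per component, each costing $O(|S|^2)$. The total is $O(n^4)$.

## 5. APPENDIX

### 5.1 BASIC PROPERTIES OF THE INFORMATION ORDER

We use symmetry, decomposition, weak union and contraction freely (Pearl 1988). In $\mathcal P$, and hence in $\mathcal N$, we also use the intersection property and the standard fact behind it: a random variable that is almost surely a function of $X_J$, and also of $X_L$, is almost surely a function of $X_{J\cap L}$.

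**Lemma 1.** If $D$ meets $Pa(S)$, then no non-empty $J\subseteq S$ satisfies $J\preceq_D\varnothing$.

*Proof.* We first show, by induction on the derivation of $J\preceq_D L$, that each $u\in J\setminus L$ has no parent in $D$ and satisfies $F_u\preceq_D L$.

This is immediate for (O1) and (O2). For $J\preceq_D J'\preceq_D L$, use the second relation if $u\in J'$, and otherwise the first together with transitivity. In (O3), $u\in J\setminus L$, so $F_u\preceq_D L\preceq_D J\preceq_D J\cap L$. In (O4), $u\in L\setminus J$, and we use the premise $L\preceq_D J$.

Now suppose that $Z=\{u:\{u\}\preceq_D\varnothing\}$ is non-empty. Each $u\in Z$ has $I_u\subseteq Z$, so $Z=S$ by strong connectivity. Then no vertex of $S$ has a parent in $D$, a contradiction. ∎

**Lemma 2.** Let $L\subseteq J\subseteq S$, let $J\preceq_D L$, and put $E=Pa(S)\setminus D$. Then $G$ entails
$$J\setminus L\;\perp\;N(S)\setminus E\;\mid\;L\cup E.$$

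*Proof.* Let $\varphi$ be a bounded function of $X_{N(S)}$, or a linear one in the case of $\mathcal N$. For $K\subseteq S$ put $T_K=\mathbb E[\varphi\mid X_{K\cup E}]$. Relate $K$ to $K'$ if $T_K=T_{K'}$ or $\|T_K\|_2<\|T_{K'}\|_2$. This relation is transitive, and it obeys the rules:

- (O1) holds because $T_K$ is an orthogonal projection of $T_{K'}$ when $K\subseteq K'$.
- (O2) holds because the local statement of $v$ and weak union give $T_{F_v}=T_{I_v}$.
- (O3) holds because $T_K=T_{K'}$ is then a function of $X_{(K\cap K')\cup E}$, and so equals $T_{K\cap K'}$.
- (O4) holds because, if $T_K=T_{K'}$, the residual $\varphi-T_K$ is uncorrelated with $X_{K\cup K'\cup E}$. In the Gaussian case this gives $T_{K\cup K'}=T_K$.

The relation therefore contains $\preceq_D$. Since $J\sim_D L$, we get $T_J=T_L$ for every $\varphi$, which is the claim. ∎

### 5.2 SOUNDNESS

The sets $A$ and $B$ are ℓ-separated given $C$ exactly when they can be enlarged to a partition of $W\setminus C$, with $W$ the hull, so that no block meets both parts. It thus suffices to prove the following.

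**Lemma 3.** If $W=A\cup B\cup C$ is closed and no block of $(W,C)$ meets both $A$ and $B$, then $G$ entails $A\perp B\mid C$.

*Proof.* Among the components that meet $W$, call $S$ *terminal* if none of the others descends from it. In that case $W\setminus S\subseteq N(S)$. We claim that a terminal $S$ satisfies
$$W_S\setminus C\;\perp\;W\setminus(S\cup C)\;\mid\;C\tag{a}$$
if either $Pa(S)\subseteq C$ and $W_S\preceq C_S$, or $Pa(S)\not\subseteq C$ and $S$ is screened. Indeed, Lemma 2 gives $W_S\setminus C\perp N(S)\setminus E\mid C_S\cup E$ with $E=Pa(S)\cap C$. (For $\mathcal P$ and $\mathcal N$, combine the statements for the different $b$ by intersection.) Weak union and decomposition then give (a).

We now use induction on $|W|$, the empty case being trivial.

*Case 1: some terminal $S$ has $W_S$ not leaky.* Delete $S$ from $W,A,B,C$ to obtain $W',A',B',C'$. Then $W'$ is closed, and each block of $(W',C')$ lies in a block of $(W,C)$. By induction, $A'\perp B'\mid C'$. Lemma 2 gives
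$$W_S\perp W'\setminus Pa(S)\mid Pa(S).\tag{b}$$

Suppose that $W_S\cup Pa(S)$ misses one of $A,B$, say $B$. Then (b) gives $W_S\perp B\mid A'\cup C'$. Contraction gives $A'\cup W_S\perp B\mid C'$, and weak union finishes the argument.

Otherwise $S$ is screened. By blocks (1) and (2), we may assume that $W_S$ meets $A$ but not $B$, and that $Pa(S)$ meets $B$ but not $A$. Now (b) gives $A'\perp C_S\mid B\cup C'$. With $A'\perp B\mid C'$, this yields $A'\perp B\mid C$. Also, (a) gives $A_S\perp B\mid A'\cup C$. Contraction gives $A\perp B\mid C$.

*Case 2: $W_S$ is leaky for every terminal $S$.* We may assume that $A$ misses the exposed set. Let $S$ be a component that meets $A$. Non-terminal components that meet $W$ are exposed, so $S$ is terminal. Since $W_S$ is not exposed, $W_S\preceq C_S$. Since $Pa(S)$ is exposed, $Pa(S)\setminus C\subseteq B$, and if this set is non-empty then $S$ is screened, by (3).

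Hence (a) holds for $S$. Given $C$, each $A_S$ is therefore independent of all the rest of $A\cup B$. Repeated contraction gives $A\perp B\mid C$. ∎

### 5.3 SHARING SCHEMES

From now on, the *finite case* means $\mathcal U$ or $\mathcal P$, and the *Gaussian case* means $\mathcal N$. *Noise* means a uniform sign in the finite case and a standard normal variable in the Gaussian case.

Fix $S$ and $D$. Number the classes of $\sim_D$ as $0,\dots,m$, in an order extending $\preceq_D$. The *rank* of a set is the number of its class. The empty set has rank $0$.

**Lemma 4.** There is a conditional distribution of $X_S$ given an input $\xi$, called a *$D$-scheme*, together with statistics $Y_1,\dots,Y_m$, that has the following properties.

(i) In the finite case $\xi$ is a sign and the state spaces are finite; for $\mathcal P$ all probabilities are positive. In the Gaussian case $\xi$ is real, and $X_S$ is a linear function of $\xi$ plus an independent regular Gaussian vector.

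(ii) If $J$ has rank $r$, the density of $X_J$ given $\xi$ has the form $g_J(x_J)\,k_r(\xi,y_r)$, where $k_0=1$. For $r\ge1$, $Y_r$ is a function of $X_J$, and

- in the finite case, $Y_r$ is a sign with mean $\theta_r\xi$, where $0<\theta_r<1$, and $k_r(\xi,y)=1+\theta_r\xi y$;
- in the Gaussian case, $Y_r$ is normal with mean $r\xi$ and variance $r$, and $k_r(\xi,y)=\exp(\xi y-r\xi^2/2)$.

(iii) If $J$ has positive rank, the law of $Y_1$ given $X_J$ does not depend on $\xi$.

(iv) If $L$ has rank less than $r$, the law of $Y_r$ given $X_L$ is never a point mass.

*Proof. Finite case.* Put $Y_{m+1}=\xi$, and obtain $Y_r$ from $Y_{r+1}$ by multiplying by an independent sign of mean $1/2$. Thus $\theta_r=2^{r-m-1}$.

For $\mathcal U$, call every set of positive rank a *holder*. For $\mathcal P$, the holders are the least members of the classes of positive rank, which exist by (O3). Independently for each holder, of rank $r$, give one sign to each of its vertices, uniformly at random subject to the product being $Y_r$. Let $X_v$ be the list of signs given to $v$, or noise if there are none.

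A set $J$ of rank $r$ reveals $Y_s$ for each holder of rank $s$ contained in $J$, and all these ranks satisfy $s\le r$. The signs it receives from other holders are independent noise. So, given the chain, the law of $X_J$ depends only on $Y_1,\dots,Y_r$. If $r\ge1$, then $J$ contains a holder of rank $r$. Properties (ii)–(iv) now follow from the Markov property of the chain and the positivity of its transitions. For $\mathcal P$ there is one holder of each positive rank, so every assignment of signs has positive probability.

*Gaussian case.* By (O3) and (O4), class $r$ has a least member $H_r$ and a greatest member $\bar H_r$. For $0\le j<r$ we have $H_r\not\subseteq\bar H_j$, so we can choose $u(r,j)\in H_r\setminus\bar H_j$.

Given $\xi$, let $\Delta_1,\dots,\Delta_m$ be independent normal variables with mean $\xi$ and variance 1. Put $Z_0=\Delta_1$ and $Z_j=\Delta_{j+1}-\Delta_j$ for $1\le j<m$. Let
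$$Y_r=\Delta_1+\dots+\Delta_r=\sum_{j<r}(r-j)Z_j.$$
For each $r\ge1$, give each $u\in H_r$ the coordinate
$$\eta_{r,u}+\sum_{j<r:\;u(r,j)=u}(r-j)Z_j.$$
Here the vectors $\eta_r$ are independent of everything else, and standard Gaussian on the hyperplane $\sum_u\eta_{r,u}=0$. Vertices with no coordinate receive noise.

The coordinates for $H_r$ sum to $Y_r$. A linear combination of coordinates with zero variance given $\xi$ must cancel the $\eta$'s. It is then a combination of $Y_1,\dots,Y_m$, and so is trivial. This proves (i).

Let $J$ have rank $s$, so that $H_s\subseteq J\subseteq\bar H_s$. No coordinate in $J$ involves $Z_s$. Thus $X_J$ is a function of $\eta$ and $(Z_j)_{j\ne s}$. If $s=0$, the law of these variables is free of $\xi$. If $s\ge1$, they are equivalent to $\eta$, the variables $\Delta_1,\dots,\Delta_s$, and the differences among $\Delta_{s+1},\dots,\Delta_m$. For this family $Y_s$ is a sufficient statistic. The family determines $Y_1$, and $X_J$ determines $Y_s$, so (ii) and (iii) follow. For $r>s$, the coefficient of $Z_s$ in $Y_r$ is non-zero, which gives (iv). ∎

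If $v$ has no parent in $D$, then $F_v$ and $I_v$ have the same rank. Dividing their densities in (ii), we obtain:

**(∗)** In a $D$-scheme, if $v$ has no parent in $D$, the law of $X_v$ given $X_{I_v}$ and $\xi$ does not depend on $\xi$.

### 5.4 COMPLETENESS

Call a statement *valid* if it holds in every locally Markov member of $\mathcal K$, where in the finite case we consider only finite state spaces. Every entailed statement is valid.

**Lemma 5.** Let $A\perp B\mid C$ be valid and put $W=A\cup B\cup C$. Let $S$ meet $W$ and let $z\notin W$. Suppose that $z\in Pa(S)$, or that $W_S$ is leaky and $z\in An(S)$. Then at least one of $A\cup\{z\}\perp B\mid C$ and $A\perp B\cup\{z\}\mid C$ is valid.

*Proof.* Take a $\{z\}$-scheme on $S$. The rank $r$ of $W_S$ is positive. If $z\in Pa(S)$, this is Lemma 1. Otherwise $\preceq_{\{z\}}$ equals $\preceq$, and $W_S$ is leaky.

Let $X$ be locally Markov. In the finite case, choose a function $f$ with $|f|\le1$ and draw a sign $\xi$ with $\mathbb E[\xi\mid X]=f(X_z)$. In the Gaussian case, let $\xi=f(X_z)$ with $f$ linear. Run the scheme on $\xi$ to obtain $X'_S$, and replace $X_v$ by $(X_v,X'_v)$ for each $v\in S$.

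The new distribution lies in $\mathcal K$. It is locally Markov, for the following reasons.

- Let $v\in S$. Given $X_{N(S)}$, the variables $X_S$ and $X'_S$ are independent. So the local statement of $v$ follows from the old one and (∗).
- Let $S\subseteq N(v)$. Then $z\in N(v)$, and $X'_S$ is independent of $X$ given $X_z$. So the local statement of $v$ persists.
- No other local statement mentions $S$.

By validity and weak union, $X_A$ and $X_B$ are independent given $X_C$ and $X'_{W_S}$.

*Finite case.* Conditioning on a value of $X'_{W_S}$ with $Y_r=1$ reweights the law of $X$ by $\varphi=1+\theta_rf(X_z)$. Write $\mathbb E_c$ for expectation given $X_C=c$. For all functions $\alpha$ of $X_A$ and $\beta$ of $X_B$, we get
$$\mathbb E_c[\varphi]\;\mathbb E_c[\alpha\beta\varphi]=\mathbb E_c[\alpha\varphi]\;\mathbb E_c[\beta\varphi].\tag{c}$$
This identity is polynomial in the values of $\varphi$ and holds on an open set, so it holds for every function $\varphi$ of $X_z$. Taking indicator functions shows that $A\perp B\mid C\cup\{z\}$ is valid.

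Suppose that $z\perp A\mid C$ fails in one locally Markov distribution and $z\perp B\mid C$ fails in another. Take their independent product, pairing the variables at each vertex. It is again locally Markov and in $\mathcal K$. For a suitable $c$, there are conditionally centred functions $\alpha$ and $f_1(X_z)$ of the first factor, and $\beta$ and $f_2(X_z)$ of the second, with $\mathbb E_c[\alpha f_1]\ne0$ and $\mathbb E_c[\beta f_2]\ne0$. For $\varphi=f_1+f_2$, the left side of (c) vanishes and the right side does not.

So one of the two statements is valid, say $z\perp B\mid C$. Contraction gives $A\cup\{z\}\perp B\mid C$.

*Gaussian case.* By Lemma 4(ii), conditioning on $X'_{W_S}$ amounts to conditioning on $Y_r$, which is $r\xi$ plus an independent error. Let $\alpha$ and $\beta$ be linear in $X_A$ and $X_B$. Their covariance given $X_C$ vanishes both before and after this conditioning, so
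$$\operatorname{Cov}(\alpha,\xi\mid X_C)\,\operatorname{Cov}(\beta,\xi\mid X_C)=0.$$
The same product argument, with $f=f_1+f_2$, shows that $z\perp A\mid C$ or $z\perp B\mid C$ is valid, say the latter. For Gaussian variables, this and $A\perp B\mid C$ imply $A\cup\{z\}\perp B\mid C$. ∎

**Lemma 6.** If $W=A\cup B\cup C$ is closed and some block of $(W,C)$ meets both $A$ and $B$, then $A\perp B\mid C$ is not valid.

*Proof.* Consider the lowest-numbered kind of block that meets both sets. We specify the variables in one or two components, and let all other variables be independent noise. A noise variable $X_u$ is used as an input only to a component $S$ with $u\in An(S)$. In each construction it stays independent of $X_{N(u)\cup pa(u)}$. So only the local statements in the specified components need checking.

By weak union, it is enough to find $A_0\subseteq A$ and $B_0\subseteq B$ that are dependent given the rest of $W$.

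*Block (1).* Choose $a\in A_S$ and $b\in B_S$. Make $X_a$ and $X_b$ correlated, with full support, and let everything else be independent noise. The local statements in $S$ hold because $X_S$ is independent of $X_{N(S)}$.

*Block (2).* Choose $a\in A\cap Pa(S)$ and $b\in B\cap Pa(S)$. On $S$, run independently an $\{a\}$-scheme with input $X_a$ and a $\{b\}$-scheme with input $X_b$, marking the second with primes. Give each vertex both of its outputs. Multiply the conditional density of the outputs by $\exp(-(Y_1-Y_1')^2/2)$, and divide by the normalizing constant $Z(x_a,x_b)$.

By Lemma 1, every non-empty $J\subseteq S$ has positive ranks $r$ and $s$ in the two schemes. By Lemma 4(ii) and (iii), its density given the inputs has the form
$$\tilde g_J(x_J)\;k_r(x_a,y_r)\;k'_s(x_b,y'_s)\,/\,Z(x_a,x_b).\tag{d}$$
If $S=\{v\}$, then $a$ and $b$ are parents of $v$, and its local statement holds. Otherwise divide (d) for $F_v$ by (d) for $I_v$. The factor $Z$ cancels. The factor involving $x_a$ cancels unless $a\in pa(v)$, and likewise for $b$. So the distribution is locally Markov.

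In the finite case, $Z=c_0+c_1x_ax_b$ with $c_0>c_1>0$. In the Gaussian case, $Z$ is proportional to $\exp(-(x_a-x_b)^2/6)$. Neither is a function of $x_a$ times a function of $x_b$. By (d) with $J=W_S$, the vertices $a$ and $b$ are dependent given the rest of $W$.

*Block (3).* We may assume that $W_S\setminus C\subseteq A$ and $\varnothing\ne Pa(S)\setminus C\subseteq B$. Since $S$ is not screened, there is a non-empty $D\subseteq Pa(S)\setminus C$ with $W_S\not\preceq_D C_S$. For $\mathcal P$ and $\mathcal N$ we take $|D|=1$.

If the variables in $D$ all have the same value, run a $D$-scheme on that value. Otherwise, which can happen only for $\mathcal U$, give every vertex of $S$ a special blank value.

If $S=\{v\}$, then $D\subseteq pa(v)$ and the local statement holds. If $|S|>1$, then $X_{I_v}$ shows whether $S$ is blank. When it is not, either $v$ has a parent in $D$, which reveals the input, or (∗) applies. So the distribution is locally Markov.

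Let $r$ be the rank of $W_S$, which exceeds that of $C_S$. Restrict attention to the configurations of $X_D$ with a common value $\xi$. There the density of $(X_D,X_{W_S})$ is a function of $\xi$ times $g_{W_S}(x_{W_S})\,k_r(\xi,y_r)$. By Lemma 4(iv), $y_r$ still varies when $x_{C_S}$ is fixed. As $k_r$ is not a product, $W_S\setminus C$ and $D$ are dependent given the rest of $W$.

*Block (4).* Call a component $S$ *last* if $W_S$ is leaky and no other component with this property descends from it. Since $A$ meets the exposed set, one of the following holds.

- There are a last component $S$ and a vertex $a\in A\cap An(S)$. Put $A_0=\{a\}$ and $\alpha=X_a$.
- There is a last component $S$ with $W_S\not\preceq C_S$ and $W_S\setminus C\subseteq A$. Put $A_0=W_S\setminus C$. Let $\alpha=1$ in the finite case and $\alpha=0$ in the Gaussian case.

Choose $S'$, $B_0$ and $\beta$ for $B$ in the same way. Write $\circ$ for multiplication in the finite case and addition in the Gaussian case.

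If $S=S'$, run a $\varnothing$-scheme on $S$ with input $\alpha\circ\beta$. If $S\ne S'$, take an unobserved noise variable $h$, and run $\varnothing$-schemes on $S$ and $S'$ with inputs $\alpha\circ h$ and $\beta\circ h$. The input vertices lie outside $S\cup S'$, because both components are last. Each input vertex is independent of all other variables outside the component it feeds. The local statements in $S$ and $S'$ hold by (∗).

Let $r,s\ge1$ be the ranks of $W_S$ and $W_{S'}$, with statistics $y$ and $y'$. Fix the variables of $W$ outside $A_0\cup B_0$. Varying $x_{A_0}$ varies $\alpha$ under the first alternative, and varies $y$ under the second, by Lemma 4(iv). The same holds for $B_0$, $\beta$ and $y'$.

Suppose that $S\ne S'$, and integrate out $h$. Up to factors involving only one of $x_{A_0}$ and $x_{B_0}$, the density is
$$1+\theta_r\theta'_s\,(\alpha y)(\beta y')\qquad\text{or}\qquad\exp\frac{(y-r\alpha)(y'-s\beta)}{1+r+s},$$
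in the finite and Gaussian cases respectively.

Suppose that $S=S'$. Since $W_S$ does not meet both $A$ and $B$, at least one of them falls under the first alternative, say $A$. The corresponding factor is $k_r(\alpha\circ\beta,y)$, in which $x_{A_0}$ varies $\alpha$, while $x_{B_0}$ varies $\beta$ or $y$.

None of these factors is a product, so $A_0$ and $B_0$ are dependent. ∎

*Proof of the Local Separation Theorem.* Every ℓ-separation is entailed, by Lemma 3. Conversely, let $A\perp B\mid C$ be valid. While $A\cup B\cup C$ is not closed, Lemma 5 adds a vertex of the hull to $A$ or to $B$ and preserves validity. We arrive at a valid statement $A^*\perp B^*\mid C$, where $A\subseteq A^*$, $B\subseteq B^*$, and the three sets exhaust the hull. By Lemma 6, no block meets both $A^*$ and $B^*$. Hence $A$ and $B$ are ℓ-separated given $C$. Validity in the finite case refers only to finite state spaces, which gives the last assertion of the theorem. ∎

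### 5.5 CORRECTNESS OF THE ALGORITHM

At every stage, the lower and upper sets of a group lie in one class of $\sim_D$. This is true initially. It survives a merge, because the groups on a cycle of arrows belong to the same class, and (O3) and (O4) close that class under the operations used. So every answer "yes" is correct.

Conversely, the relation tested in step D obeys (O1) and (O2), and it is transitive, by concatenation of paths. This settles the case of $\mathcal U$.

Suppose that step C has finished and that distinct sets $J$ and $L$ are related in both directions. The witnessing paths and inclusions form a closed walk of groups, which must stay within one group. Both $J$ and $L$ then contain the lower set of that group and lie in one of its upper sets. So $J\cap L$ contains the lower set, which gives (O3). For $\mathcal N$, the set $J\cup L$ lies in the unique upper set, which gives (O4). The tested relation therefore contains $\preceq_D$. ∎

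### 5.6 PROOFS OF THE PROPOSITIONS

*Proof of Proposition 1.* Let $S$ be the vertex set of $H$. In $H^\circ$, block (1) prevents the ℓ-separation of two vertices of $S$. If $y\notin C$, block (3) joins $y$ to every other vertex of the hull outside $C$, whenever $y$ is in the hull. It follows that non-empty $A$ and $B$ are ℓ-separated exactly when, up to symmetry,
$$A=\{z\},\qquad y\in C,\qquad B\cup C_S\preceq C_S.$$
By hypothesis, step B draws no arrows. So the only non-trivial entailed statements are
$$\sigma_v:\quad v\perp z\mid I_v\cup\{y\}\qquad(v\in S).$$

No $\sigma_w$ follows from the others. Indeed, adding the edge $z\to w$ to $H^\circ$ deletes $\sigma_w$ from the Local Condition and changes nothing else. In the new graph $F_w\not\preceq_{\{z\}}I_w$, so block (3) joins $z$ to $w$, and $\sigma_w$ is not entailed.

Hence the non-trivial local statements of any equivalent graph $G$ are exactly the $\sigma_v$. Each $\sigma_v$ is the local statement of $v$ or of $z$. Suppose that it belongs to $z$, and choose $w\in I_v$. Then $z$ is a child of $w$ in $G$, so $\sigma_w$ belongs neither to $w$ nor to $z$, a contradiction. So $\sigma_v$ belongs to $v$, whose parents in $G$ are $I_v\cup\{y\}$. ∎

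*Proof of Proposition 2.* We use two facts from Spirtes (1995). First, in any directed graph, d-separation is separation in the moral graph of the ancestors of the vertices involved. Second, for each d-connection there is a regular Gaussian distribution that satisfies the Global Condition and exhibits the dependence. Such a distribution lies in all three classes, so every local statement of $G$ must be a d-separation.

Let $a\in Pa(S)$ be a parent of $w\in S$, and let $v\in I_w$. The vertex $w$ is an ancestor of a parent of $v$. So the path $a\to w\leftarrow v$ would d-connect $a$ and $v$ given $pa(v)$, unless $a\in pa(v)$. By strong connectivity, $a$ is a parent of every vertex of $S$.

Two vertices of $S$ are never ℓ-separated, so by hypothesis they are never d-separated. They are therefore adjacent in the moral graph of $S\cup An(S)$. It follows that the moral graph of any ancestral set is the union of the cliques $S\cup Pa(S)$ over its components.

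Form a DAG $G^*$ by replacing the edges within each component by a complete DAG. Let $U$ and $U^*$ be the ancestors of a given set of vertices in $G$ and in $G^*$. Then $U^*\subseteq U$, and for each component $S\subseteq U$, the set $U^*$ meets $S$ and contains $Pa(S)$. The moral graph of $U^*$ in $G^*$ is the union of the cliques $U^*_S\cup Pa(S)$. A vertex of $U\setminus U^*$ lies in only one clique $S\cup Pa(S)$, so any path through it can bypass it. Hence $G$ and $G^*$ have the same d-separations. ∎

### References

Claassen, T. & Mooij, J. M. (2023). Establishing Markov equivalence in cyclic directed graphs. *UAI*; arXiv:2309.03092.

Cozman, F. G. (2023). Markov conditions and factorization in logical credal networks. arXiv:2302.14146.

Forré, P. & Mooij, J. M. (2017). Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.

Frydenberg, M. (1990). The chain graph Markov property. *Scandinavian Journal of Statistics* 17.

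Geiger, D. & Pearl, J. (1993). Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics* 21.

Geiger, D., Verma, T. & Pearl, J. (1990). Identifying independence in Bayesian networks. *Networks* 20.

Ito, M., Saito, A. & Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. *IEEE Globecom*.

Kühne, L. & Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Lauritzen, S., Dawid, A., Larsen, B. & Leimer, H. (1990). Independence properties of directed Markov fields. *Networks* 20.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory* 69.

Li, C. T. (2024). A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.

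Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Richardson, T. (1996). A polynomial-time algorithm for deciding Markov equivalence of directed cyclic graphical models. *UAI*; arXiv:1302.3600.

Sagiv, Y. & Walecka, S. F. (1982). Subset dependencies and a completeness result for a subclass of embedded multivalued dependencies. *Journal of the ACM* 29.

Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. *UAI*; arXiv:1302.4982.

Studený, M. (1992). Conditional independence relations have no finite complete characterization. *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*.

Verma, T. & Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.

Wong, S. K. M., Butz, C. J. & Wu, D. (2000). On the implication problem for probabilistic conditional independency. *IEEE Transactions on Systems, Man, and Cybernetics A* 30.
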